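# Strong convergence of a reinitialized level set method for two-phase topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the level set method driven by the topological derivative when the design is the leading coefficient of a conduction or linear elasticity problem. There are two well-ordered, nondegenerate phases, the dimension is at least two, and the problem is not regularized. At each iteration the level set function is reinitialized on cells which resolve the current fields up to summable errors, and a small fixed step is taken. For the compliance plus a positive multiple of the volume, we prove that the designs converge strongly, from any initial guess, to a measurable two-phase design satisfying the topological optimality condition. This holds even if no optimal design exists. In particular, the fixed point equation behind the method has solutions whose cost is arbitrarily close to the infimum. A variant which nucleates pairs of balls covers other smooth objectives, for one load case, a nonzero volume coefficient and, in elasticity, isotropic phases. Without reinitialization, the method can fail for every choice of steps.

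*Mathematics Subject Classification.* 49Q10, 49Q12, 49M05, 74P15.

*Key words and phrases.* Topology optimization, level set method, topological derivative, compliance, Eshelby inclusion.

## 1. Introduction

The topological derivative [3, 10, 20] gives the first order effect of a small spherical inclusion on a shape functional. Amstutz and Andrä [5] turned the associated optimality condition into a fixed point equation, $\psi=g_\psi$, between a level set function and the topological derivative of the design that it represents. The damped iteration for this equation is now a standard tool of structural optimization. We refer to [18] for applications, to [7] for quasi-Newton versions, and to [19] for its relation to mirror descent.

The available convergence theory concerns designs which act through lower order terms. For a Poisson equation with a binary source, Amstutz [4] proved that accumulation points of the level set functions are optimal, provided that they exist and are nondegenerate. Other descent methods on measurable sets are known to drive a criticality measure to zero [12, 14], or to produce minimizing sequences [23]. These analyses rest on a first order expansion which is valid for perturbations of any shape. No such expansion holds when the design enters the principal part of the operator, as it does in [5] and in most applications. Wachsmuth [23] singles out this case as unresolved.

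There is also a reason to doubt that convergence could hold in this case. Optimal designs generally do not exist, and minimizing sequences oscillate and tend to composites [1, 17]. It is then not even clear that the fixed point equation has a solution. In the source problem of [4], for instance, every solution is a global minimizer.

We show that, for the compliance with a positive price on the stiff phase, a descent guided by the spherical topological derivative does converge to a classical design (Theorem 7.1). The result covers conduction and elasticity in dimension $d\ge2$, with any number of loads and any two well-ordered, nondegenerate phases. The algorithm uses the update of [4, 5] with a small fixed step, after a specific reinitialization which makes the update nucleate balls. Ordinary iterations may be inserted whenever they give a sufficient decrease. We prove that
$$\sum_n\|u_{n+1}-u_n\|_{L^1}<\infty ,$$
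so that almost every point changes phase finitely many times, and that the limit satisfies the optimality condition exactly. Nothing is assumed about the interfaces or about accumulation points. Theorem 8.4 treats other objectives by a variant of the algorithm. To our knowledge, neither the convergence nor the existence of fixed points was known for these problems.

The mechanism is the following. A descent estimate controls only the sum of the *squares* of the steps. However, a stiff ball, no matter how marginal its benefit, concentrates the strain around itself. The optimality condition is then violated by a fixed amount on a set whose volume is comparable to that of the ball. The decrease obtained at the next iteration therefore controls the volume just added, to the *first* power.

Several ingredients are classical. We use the results of Eshelby [11] and of Tanaka and Mori [22] on the field of a ball. It is well known that balls are usually not the best trial inclusions [8]. The repeated insertion of dilute inclusions at finer scales is the differential scheme of homogenization [6]. Strong convergence through successive fine modifications is reminiscent of convex integration [16], and a decrease proportional to the distance traveled is the idea of Ekeland's principle [9].

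The results have limits. The cells must be refined along the iterations, and we give no bound on their number. The limit is only known to be measurable, and in general it is not a minimizer. Some modification of the framework of [4] is nevertheless unavoidable: the original iteration can fail whatever the steps, and in isotropic conduction with one load, bounded sources and a positive price, no stationary design has a smooth closed interface.

Sections 2 and 3 introduce the problem and its optimality condition, and Section 4 the algorithm. The two main estimates occupy Sections 5 and 6, and they are combined in Section 7. Section 8 deals with general objectives and Section 9 with the negative results. The appendix recalls the properties of the exterior problem.

## 2. Problem statement

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded, connected, Lipschitz open set, and let $\Gamma_D\subset\partial D$ have positive surface measure. We treat two models together.

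- In conduction, the state $y$ is scalar and $e(y)=\nabla y$ takes its values in $\mathbb S=\mathbb R^d$.
- In elasticity, $y$ is a vector field, $e(y)$ is its symmetrized gradient, and $\mathbb S$ is the space of symmetric matrices.

For several load cases, $y$ is a finite family of such fields and $\mathbb S$ is the product space. The scalar product of $\mathbb S$ is written $E:F$. A field with $e(y)=0$ on a connected set is called a rigid motion. We denote by $|\cdot|$ the Lebesgue measure of a set, by $\|\cdot\|$ the $L^2(D)$ norm, and by $B$ the unit ball. The space $\mathcal V$ of $H^1$ fields vanishing on $\Gamma_D$ is normed by $\|e(y)\|$, thanks to the Poincaré and Korn inequalities.

The phases are symmetric operators $A_0,A_1$ on $\mathbb S$ such that $A_0$ and $M:=A_1-A_0$ are positive definite. Let $\mathcal E$ be the set of measurable functions $u:D\to\{0,1\}$, and put $A_u=A_0+uM$. Given $\ell\in\mathcal V'$, the state $y_u\in\mathcal V$ solves
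$$a_u(y_u,\eta):=\int_D A_ue(y_u):e(\eta)\,dx=\ell(\eta)\qquad\forall\eta\in\mathcal V. \tag{2.1}$$
For $\nu\in\mathbb R$, we consider the problem
$$\underset{u\in\mathcal E}{\text{Minimize}}\quad j(u)=J(y_u)+\nu\int_Du\,dx. \tag{2.2}$$
Here $J$ is the sum of an element of $\mathcal V'$ and of a differentiable functional on $L^2$ with Lipschitz derivative. The *compliance* is $J=\ell$. Another example is the tracking functional $\frac12\|y-y^\dagger\|^2$ of [4].

The adjoint state $z_u\in\mathcal V$ is defined by $a_u(\eta,z_u)=DJ(y_u)\eta$ for all $\eta\in\mathcal V$. For the compliance, $z_u=y_u$. By coercivity, $y_u$, $z_u$ and $j(u)$ are bounded uniformly in $u$, and
$$\|e(y_v-y_u)\|+\|e(z_v-z_u)\|\le C\|(v-u)e(y_u)\|+C\|(v-u)e(z_u)\|. \tag{2.3}$$
Hence $y_u$, $z_u$ and $j(u)$ depend continuously on $u\in\mathcal E$ for the $L^1$ distance.

## 3. Optimality conditions

We set $s_i=1-2i$ for $i\in\{0,1\}$, so that leaving phase $i$ changes $u$ by $s_i$. A *pattern* is a nonempty finite union $\omega$ of open balls with disjoint closures. For $E\in\mathbb S$, let $\varphi=\varphi^\omega_{i,E}$ be the solution, vanishing at infinity, of
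$$\int_{\mathbb R^d}(A_i+s_i\chi_\omega M)e(\varphi):e(\eta)\,d\xi=-s_i\int_\omega ME:e(\eta)\,d\xi\qquad\forall\eta\in\mathcal C_c^\infty. \tag{3.1}$$
It satisfies (see the appendix)
$$|\varphi(\xi)|\le C|E|(1+|\xi|)^{1-d},\qquad|\nabla\varphi(\xi)|\le C|E|(1+|\xi|)^{-d}. \tag{3.2}$$
The polarization tensor of $\omega$ is defined by
$$P_i^\omega E=\frac1{|\omega|}\int_\omega M\big(E+e(\varphi^\omega_{i,E})\big)\,d\xi .$$
We omit the superscript when $\omega=B$. The operators $P_0$ and $P_1$ are symmetric and positive definite (Lemma A.1). The topological derivative is
$$g_u=\nu-P_ue(y_u):e(z_u)\in L^1(D).$$

**Proposition 3.1.** *Let $u\in\mathcal E$. For almost every $x\in D$, the design $v_r$ equal to $1-u(x)$ in $B(x,r)$ and to $u$ elsewhere satisfies*
$$j(v_r)-j(u)=|B(x,r)|\,s_{u(x)}g_u(x)+o(r^d).$$

This expansion is classical inside each phase [2, 3]. A proof for measurable designs is included at the end of Section 5.

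**Definition 3.2.** A design $u\in\mathcal E$ is *stationary with margin $\delta\ge0$* if $s_ug_u\ge\delta$ a.e., that is,
$$\begin{cases}g_u\ge\delta&\text{a.e. in }[u=0],\\ g_u\le-\delta&\text{a.e. in }[u=1].\end{cases} \tag{3.3}$$

For $\delta=0$ we simply say that $u$ is stationary. This is the topological optimality condition of [4, 5], and every local minimizer in $L^1$ satisfies it.

A measurable function $\psi$ represents the design $u_\psi=\chi_{[\psi<0]}$. We do not require $\psi$ to be continuous, since $g_u$ generally jumps across interfaces. If $u$ is stationary with a positive margin, then $\psi=g_u$ represents $u$ and solves the fixed point equation
$$\psi=g_{u_\psi}. \tag{3.4}$$

## 4. Description of the algorithm

Up to a positive factor, which does not affect the design, a damped iteration of [4, 5] replaces $\psi$ by $\psi+\tau\tilde g$. Here $\tau>0$, and $\tilde g$ has the sign of the topological derivative. The set which changes phase depends on the function $\psi$ chosen to represent the design. We choose it so that this set is made of balls.

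Fix $\theta\in(0,2^{-d}|B|]$ and put $N(E,F)=1+|E|^2+|F|^2$.

**Definition 4.1.** A *cell approximation* of $u\in\mathcal E$ consists of finitely many disjoint open sets $K\subset D$, each containing a ball $B(x_K,R_K)$ of measure at least $\theta|K|$, and of constants $u_K\in\{0,1\}$ and $E_K,F_K\in\mathbb S$. For the compliance we require $F_K=E_K$. We write $N_K=N(E_K,F_K)$, $s_K=s_{u_K}$ and
$$\operatorname{osc}^2=\sum_K\int_K\Big(|e(y_u)-E_K|^2+|e(z_u)-F_K|^2+\big(|u-u_K|+R_K^2\big)N_K\Big)dx .$$
The approximation has *accuracy* $\varepsilon\in(0,1]$ if $\operatorname{osc}^2+|D\setminus\bigcup K|\le\varepsilon^2$.

Every accuracy can be achieved. Take the cubes of a fine grid which lie in $D$, average $e(y_u)$, $e(z_u)$ and $u$ on each cube, and round the last average. The resulting step functions converge in $L^2$ as the grid is refined. In particular those with values $N_K$ are equi-integrable, and $\operatorname{osc}\to0$. The definition also allows $E_K$ and $F_K$ to be the strains of $P1$ finite element solutions on a shape-regular mesh.

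Given $\delta\in[0,1]$, we measure the violation of (3.3) by
$$h(i,E,F)=\frac{\big(\delta-s_i(\nu-P_iE:F)\big)^+}{N(E,F)},$$
and we set $h_u=h(u,e(y_u),e(z_u))$ and $h_K=h(u_K,E_K,F_K)$. Thus (3.3) means that $h_u=0$. The function $h$ is bounded and Lipschitz in $(E,F)$, uniformly in $\delta$. Therefore
$$|h(i,E,F)-h(i',E',F')|^2\le C\big(|i-i'|+|E-E'|^2+|F-F'|^2\big). \tag{4.1}$$
For a cell approximation of accuracy $\varepsilon$, we deduce from (4.1) and the bounds on the states that
$$\|h_u\|^2\le2\sum_K|K|h_K^2+C\varepsilon^2,\qquad\sum_K|K|N_K\le C. \tag{4.2}$$

The reinitialized level set function and the direction are
$$\hat\psi=s_uw,\qquad w(x)=\begin{cases}|B|\,|x-x_K|^d/|K|&\text{in }K,\\1&\text{outside the cells,}\end{cases} \tag{4.3}$$
$$\tilde g=\begin{cases}(\nu-P_{u_K}E_K:F_K-\delta s_K)/N_K&\text{in }K\cap[u=u_K],\\0&\text{elsewhere.}\end{cases} \tag{4.4}$$
The function $\hat\psi$ represents $u$. The direction $\tilde g$ is the cellwise topological derivative, shifted by the margin and normalized.

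In $K\cap[u=u_K]$, the function $s_K(\hat\psi+\tau\tilde g)$ is negative exactly where $w<\tau h_K$. Let $I_K$ be the ball centered at $x_K$ with
$$|I_K|=\tau h_K|K|. \tag{4.5}$$
Since $h$ is bounded, $I_K\subset B(x_K,R_K/4)$ for $\tau$ below a threshold which does not depend on the cells. Up to a null set, $\hat\psi+\tau\tilde g$ then represents the design
$$v=1-u_K\ \text{ in each }I_K,\qquad v=u\ \text{ elsewhere.} \tag{4.6}$$

Finally, we define $\Delta(u,v)=\|u-v\|_{L^1}+\|e(y_u-y_v)\|^2$.

**Algorithm**

1. Choose a measurable $\psi_0$, parameters $\tau,\sigma>0$ and $\delta\in[0,1]$, and tolerances $\varepsilon_n\in(0,1]$ with $\bar\varepsilon:=\sum_n\varepsilon_n<\infty$. Start with $n=0$.
2. Take a cell approximation of $u_n=u_{\psi_n}$ of accuracy $\varepsilon_n$. With (4.3) and (4.4), put $\psi_{n+1/2}=\hat\psi+\tau\tilde g$ and $v_n=u_{\psi_{n+1/2}}$.
3. Optionally, compute a candidate $\psi$ in any way, for instance by iterations of [5] with their usual line search. Accept it as $\psi_{n+1}$ if
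$$j(u_\psi)\le j(v_n)-\sigma\Delta(u_\psi,v_n).$$
If no candidate is accepted, put $\psi_{n+1}=\psi_{n+1/2}$.
4. Replace $n$ by $n+1$ and return to step 2.

In all cases,
$$j(u_{n+1})\le j(v_n)-\sigma\Delta_n,\qquad\Delta_n:=\Delta(u_{n+1},v_n). \tag{4.7}$$

Below, $c$ and $C$ are positive constants which depend only on the data of Section 2, on $\theta$, and on the finite set of patterns in use.

## 5. Variation of the objective functional with respect to multiple nucleations

We need an expansion whose remainder is uniform in the design and in the number of inclusions.

Fix a finite set $\Omega$ of patterns, and consider a cell approximation of $u\in\mathcal E$, not necessarily an accurate one. In each cell, choose an inclusion
$$I_K=x_K+r_K\omega_K\subset B(x_K,R_K/4),\qquad\omega_K\in\Omega,\quad r_K\ge0,$$
which is regarded as empty if $r_K=0$. Define $v$ by (4.6), and put
$$\rho_K=\frac{|I_K|}{|K|},\qquad q^2=\sum_K|K|\rho_K^2N_K,\qquad m^2=\sum_K|K|N_K .$$
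Fix $\zeta\in\mathcal C_c^\infty(B)$ equal to $1$ in $B(0,3/4)$, and let
$$\tilde Y(x)=\sum_{r_K>0}\zeta\Big(\frac{x-x_K}{R_K}\Big)\,r_K\,\varphi^{\omega_K}_{u_K,E_K}\Big(\frac{x-x_K}{r_K}\Big).$$

**Lemma 5.1.** *We have*
$$\|e(y_v-y_u-\tilde Y)\|\le C(q+\operatorname{osc}), \tag{5.1}$$
$$\Big|j(v)-j(u)-\sum_K|I_K|\,s_K\big(\nu-P^{\omega_K}_{u_K}E_K:F_K\big)\Big|\le C\big(q^2+\operatorname{osc}^2+m\operatorname{osc}\big). \tag{5.2}$$

*Proof.* (1) Let $U_K=\{R_K/2<|x-x_K|<R_K\}$. Since $(r_K/R_K)^d\le C\rho_K$, the bounds (3.2) give
$$|\tilde Y|\le CR_K|E_K|\ \text{ and }\ |e(\tilde Y)|\le C|E_K|\ \text{ in }K,\qquad|e(\tilde Y)|\le C\rho_K|E_K|\ \text{ in }U_K. \tag{5.3}$$
The increment $Y=y_v-y_u$ solves
$$a_v(Y,\eta)=-\int_D(v-u)Me(y_u):e(\eta)\,dx\qquad\forall\eta\in\mathcal V. \tag{5.4}$$
Define
$$S=(A_{u_K}+s_K\chi_{I_K}M)e(\tilde Y)+s_K\chi_{I_K}ME_K\quad\text{in }K,$$
and $S=0$ outside the cells. With $H=A_ve(\tilde Y)+(v-u)Me(y_u)-S$, we have
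$$a_v(Y-\tilde Y,\eta)=-\int_D(S+H):e(\eta)\,dx. \tag{5.5}$$
The field $H$ vanishes outside the cells. In $K\cap[u=u_K]$ it equals $(v-u)M(e(y_u)-E_K)$. In $K\cap[u\ne u_K]$ we have $v=u$, hence $|H|\le C|E_K|$. It follows that $\|H\|\le C\operatorname{osc}$.

(2) We claim that, for all $\eta\in\mathcal V$,
$$\Big|\int_KS:e(\eta)\,dx\Big|\le C\rho_K|E_K|\,|K|^{1/2}\,\|e(\eta)\|_{L^2(U_K)}. \tag{5.6}$$
Neither side changes if a rigid motion is subtracted from $\eta$. By the Poincaré–Korn inequality in the connected set $U_K$, we may thus assume that $\|\eta\|_{L^2(U_K)}\le CR_K\|e(\eta)\|_{L^2(U_K)}$.

Let $\zeta_K$ be a cut-off function equal to $1$ in $B(x_K,R_K/2)$, supported in $B(x_K,3R_K/4)$, with $|\nabla\zeta_K|\le C/R_K$. Equation (3.1) gives $\int_KS:e(\zeta_K\eta)\,dx=0$. Hence
$$\int_KS:e(\eta)\,dx=\int_{U_K}S:e\big((1-\zeta_K)\eta\big)\,dx .$$
As $|S|\le C\rho_K|E_K|$ in $U_K$, the claim follows. Taking $\eta=Y-\tilde Y$ in (5.5) and summing (5.6) over the cells, we obtain (5.1).

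(3) Define $Z\in\mathcal V$ by (5.4) with $z_u$ in place of $y_u$, and define $\tilde Z$ like $\tilde Y$ with $F_K$ in place of $E_K$. The same arguments give the analogue of (5.3) and the bound $\|e(Z-\tilde Z)\|\le C(q+\operatorname{osc})$. The adjoint and state equations yield
$$\begin{aligned}DJ(y_u)Y=a_u(Y,z_u)&=-\int_D(v-u)Me(y_v):e(z_u)\,dx\\&=-\int_D(v-u)Me(y_u+\tilde Y):e(z_u)\,dx+a_v(Y-\tilde Y,Z).\end{aligned}$$

In the last integral we replace $v-u$, $e(y_u)$ and $e(z_u)$ by $s_K\chi_{I_K}$, $E_K$ and $F_K$ in each cell. By (5.3), the error is at most $C(\operatorname{osc}^2+m\operatorname{osc})$. The integral becomes $\sum_Ks_K|I_K|P^{\omega_K}_{u_K}E_K:F_K$.

For the remaining term we split $Z=(Z-\tilde Z)+\tilde Z$. First,
$$|a_v(Y-\tilde Y,Z-\tilde Z)|\le C(q+\operatorname{osc})^2 .$$
Next, (5.5), (5.6) and the bounds on $e(\tilde Z)$ give
$$|a_v(Y-\tilde Y,\tilde Z)|\le C\sum_K|K|\rho_K^2|E_K||F_K|+Cm\operatorname{osc}\le C(q^2+m\operatorname{osc}).$$

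(4) By (5.3), $\|\tilde Y\|\le C\operatorname{osc}$. The assumption on $J$ and (5.1) then imply
$$|J(y_v)-J(y_u)-DJ(y_u)Y|\le C\|Y\|^2\le C(q+\operatorname{osc})^2 .$$
Finally,
$$\Big|\int_D(v-u)\,dx-\sum_Ks_K|I_K|\Big|\le\sum_K\int_K|u-u_K|\,dx\le\operatorname{osc}^2. \tag{5.7}$$
Adding these estimates proves (5.2). □

*Proof of Proposition 3.1.* Let $x$ be a Lebesgue point, in the $L^2$ sense, of $u$, $e(y_u)$ and $e(z_u)$. Fix $t\in(0,1/4)$. We apply Lemma 5.1 with the single cell $K=B(x,r/t)$, the inclusion $B(x,r)$, and the values at $x$ as constants. As $r\to0$, we have $\operatorname{osc}^2=o(r^d)$, $m^2=O(r^d)$ and $q^2=t^d|B(x,r)|N_K$. It remains to divide (5.2) by $|B(x,r)|$, and to let $r$ and then $t$ tend to zero. □

## 6. Variation of the topological derivative around a nucleated ball

Let $\Sigma=\{1<|\xi|<2\}$. For $|\xi|>1$, we define
$$\Lambda_i(\xi;E,F)=P_i\big(E+e(\varphi_{i,E})(\xi)\big):\big(F+e(\varphi_{i,F})(\xi)\big)-P_iE:F. \tag{6.1}$$
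This is the amount by which a ball placed in uniform fields lowers the topological derivative at $\xi$.

**Lemma 6.1.** *For $i\in\{0,1\}$ and $E\in\mathbb S$,*
$$\int_\Sigma\Lambda_i(\xi;E,E)\,d\xi\ge c|E|^2 .$$

*Proof.* Write $\varphi=\varphi_{i,E}$. By Lemma A.1, $e(\varphi)$ has zero mean on $\Sigma$. The integral therefore equals $\int_\Sigma P_ie(\varphi):e(\varphi)\,d\xi$, which is a nonnegative quadratic form in $E$. We check that it is definite.

If it vanishes, then $\varphi$ coincides in $\Sigma$ with a rigid motion $p$, and $\varphi-p\in H^1_0(B)$. Thus $e(\varphi)$ has zero mean on $B$. It is constant there by Lemma A.1, so $e(\varphi)=0$ in $B(0,2)$. We test (3.1) with a field $\eta$ supported in $B(0,2)$ such that $e(\eta)=E$ in $B$. This gives $ME:E=0$, whence $E=0$. □

For a step (4.5)–(4.6), we introduce the residual and the nucleated volumes
$$Q=\sum_K|K|h_K^2N_K,\qquad V^+=\sum_{u_K=0}|I_K|,\qquad V^-=\sum_{u_K=1}|I_K| .$$
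The next lemma is the key to the proof. It bounds $V^+$, which is linear in the $h_K$, by quadratic quantities.

**Lemma 6.2.** *Assume that $J=\ell$, $\nu>0$ and $\delta\le\min(1,\nu/2)$. Let $v$ be obtained by (4.5)–(4.6) from a cell approximation of accuracy $\varepsilon$, where $\tau\le1$ is so small that $I_K\subset B(x_K,R_K/4)$. Then*
$$V^+\le C\big(\|h_v\|^2+Q+\varepsilon^2\big).$$

*Proof.* Consider a cell with $u_K=0$ and $h_K>0$. Then
$$P_0E_K:E_K>\nu-\delta\ge\nu/2, \tag{6.2}$$
and in particular $|E_K|\ge c$. The shell $\Sigma_K=x_K+r_K\Sigma$ lies in $B(x_K,R_K/2)$, where the cut-off in $\tilde Y$ equals one. In this shell put $G=E_K+e(\tilde Y)$. By (5.3), $N(G,G)\le C|E_K|^2$. Using (6.2) again, we find
$$h(0,G,G)\ge\frac{(P_0G:G-P_0E_K:E_K)^+}{C|E_K|^2}.$$
Lemma 6.1 then gives $\int_{\Sigma_K}h(0,G,G)\,dx\ge cr_K^d$. By the Cauchy–Schwarz inequality,
$$\int_{\Sigma_K}h(0,G,G)^2dx\ge c|I_K| .$$

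In $\Sigma_K$ we have $v=u=|u-u_K|$ and
$$e(y_v)-G=e(y_v-y_u-\tilde Y)+e(y_u)-E_K .$$
Hence (4.1) implies
$$h(0,G,G)^2\le2h_v^2+C\big(|u-u_K|+|e(y_u)-E_K|^2+|e(y_v-y_u-\tilde Y)|^2\big).$$
We integrate over the shells, which are disjoint, and conclude by (5.1), since $q^2=\tau^2Q\le Q$. □

## 7. Convergence of the algorithm

**Theorem 7.1.** *Assume that $J$ is the compliance and that $\nu>0$. There exists $\tau_0>0$ such that, for all $\tau\in(0,\tau_0]$ and $\sigma>0$, there are $\delta_0,L>0$ with the following property. Let $\delta\in[0,\delta_0]$, and let $(u_n)$ be generated by the algorithm, with any initial guess, any summable tolerances and any admissible choices in steps 2 and 3.*

1. *The sequence has finite length:*
$$\sum_n\|u_{n+1}-u_n\|_{L^1}\le L(1+\bar\varepsilon).$$
*It converges in $L^1(D)$ to some $u^\star\in\mathcal E$, the states converge in $\mathcal V$, and $u_n(x)$ is eventually constant for almost every $x$.*
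2. *The design $u^\star$ is stationary with margin $\delta$, and*
$$j(u^\star)\le j(u_0)+2\delta|D|+C\bar\varepsilon .$$
3. *If $\delta>0$, then $g_{u^\star}$ solves (3.4), and*
$$\sum_n\big|[s_{u_n}g_{u_n}\le0]\big|\le L\delta^{-2}(1+\bar\varepsilon).$$

*Proof.* We write $Q_n$ and $V_n^\pm$ for the quantities of Section 6 at iteration $n$, and $V_n=V_n^++V_n^-$. We assume that $\delta\le\min(1,\nu/2)$.

*Descent.* By (4.5) and the definition of $h$,
$$|I_K|\,s_K(\nu-P_{u_K}E_K:E_K)=\delta|I_K|-\tau|K|h_K^2N_K .$$
Lemma 5.1 and (4.2) thus give
$$j(v_n)\le j(u_n)+\delta V_n-\tau Q_n+C\tau^2Q_n+C\varepsilon_n .$$
We choose $\tau_0\le1$ such that $C\tau_0\le1/2$ and $I_K\subset B(x_K,R_K/4)$. With $\mu=\min(\tau/2,\sigma)$, inequality (4.7) leads to
$$j(u_{n+1})+\mu(Q_n+\Delta_n)\le j(u_n)+\delta V_n+C\varepsilon_n. \tag{7.1}$$

*Added volume.* By (4.1) and (4.2),
$$\|h_{v_n}\|^2\le2\|h_{u_{n+1}}\|^2+C\Delta_n\le C(Q_{n+1}+\Delta_n+\varepsilon_{n+1}).$$
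Hence Lemma 6.2 yields
$$V_n^+\le C(Q_n+Q_{n+1}+\Delta_n+\varepsilon_n+\varepsilon_{n+1}).$$

*Removed volume.* By (5.7),
$$V_n^+-V_n^-\ge\int_D(u_{n+1}-u_n)\,dx-\Delta_n-\varepsilon_n .$$
Since $V_n=2V_n^+-(V_n^+-V_n^-)$, there is a constant $C_1$, independent of $\delta$, such that
$$V_n\le C_1(Q_n+Q_{n+1}+\Delta_n+\varepsilon_n+\varepsilon_{n+1})+\int_D(u_n-u_{n+1})\,dx .$$
Put $X_p=\sum_{n\le p}(Q_n+\Delta_n)$. We sum over $n<p$, so that the integrals telescope, and we add the trivial bound $V_p\le|D|$. This gives
$$\sum_{n\le p}V_n\le2C_1(X_p+\bar\varepsilon)+2|D|. \tag{7.2}$$

*Conclusion.* Let $\delta_0=\min\big(1,\nu/2,\mu/(4C_1)\big)$. Summing (7.1) and inserting (7.2), we obtain for $\delta\le\delta_0$
$$j(u_{p+1})+\frac\mu2X_p\le j(u_0)+2\delta|D|+C\bar\varepsilon. \tag{7.3}$$
As $j$ is bounded, $X_p\le C(1+\bar\varepsilon)/\mu$ for all $p$. By (7.2), a bound of the same form holds for $\sum V_n$. Since $\|u_{n+1}-u_n\|_{L^1}\le V_n+\Delta_n$, the length is bounded as stated.

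The number of changes of phase, $\sum_n|u_{n+1}(x)-u_n(x)|$, is therefore integrable, and so finite almost everywhere. The states converge by (2.3). This proves (1).

By (4.2),
$$\sum_n\|h_{u_n}\|^2\le C(1+\bar\varepsilon)/\mu. \tag{7.4}$$
Moreover, $h_{u_n}\to h_{u^\star}$ in $L^2$ by (4.1). Hence $h_{u^\star}=0$. Letting $p\to\infty$ in (7.3) completes the proof of (2).

Finally, $P_0$ and $P_1$ are positive definite, so $N(e(y_u),e(y_u))\le C(1+|g_u|)$. Wherever $s_ug_u\le0$, we deduce
$$h_u\ge\frac{\delta+|g_u|}{C(1+|g_u|)}\ge c\delta .$$
Thus (7.4) implies the estimate in (3). Equation (3.4) follows from the positive margin. □

**Corollary 7.2.** *For the compliance with $\nu>0$, the fixed point equation (3.4) has solutions with $|\psi|$ essentially bounded away from zero. The infimum of $j(u_\psi)$ over these solutions equals $\inf_{\mathcal E}j$.*

*Proof.* Apply Theorem 7.1 with $j(u_0)$ close to the infimum and with $\delta>0$ and $\bar\varepsilon$ small. □

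**Remark 7.3.** For fixed $\delta>0$, assertion (3) shows that the stopping test $|[\psi_ng_{u_n}<0]|\le a$ of [4, Section 8] fails at no more than $L\delta^{-2}(1+\bar\varepsilon)/a$ iterations. This bound depends neither on the initial guess nor on the cells. It does depend on the contrast between the phases, and the void limit $A_0=0$ is not covered.

## 8. General objective functionals

When $z_u\ne y_u$, the weight $N(E,F)$ may be much larger than $|E||F|$, and the proof of Lemma 6.2 breaks down. We circumvent this by nucleating, together with a ball, a smaller one at a point where the first has made the topological derivative more favorable.

**Assumption 8.1.** There is one load case, $\nu\ne0$, and in elasticity both phases are isotropic.

**Lemma 8.2.** *Under Assumption 8.1, let $i\in\{0,1\}$ and let $E,F\neq0$ satisfy $P_iE:F\ge0$. Then $\Lambda_i(\xi;E,F)>0$ for some $\xi$ with $|\xi|>1$.*

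*Proof.* Put $T=P_iE$, $T'=P_iF$ and $p(n)=T:\Pi_i(n)T'$, where $\Pi_i$ is the symbol defined in the appendix.

Suppose first that $p$ is not constant on the unit sphere. By Lemma A.2 and (3.2),
$$\Lambda_i(\xi;E,F)=-2s_i|B|\,k(\xi)+O(|\xi|^{-d-1}),$$
where $k$ is homogeneous of degree $-d$ and takes both signs. The conclusion follows. In conduction this is the only case. Indeed, $p(n)=(T\cdot n)(T'\cdot n)/(A_in\cdot n)$ vanishes for $n\perp T$, but not identically.

Suppose now that $p$ is constant, in elasticity. With the Lamé coefficients $\lambda_i,\mu_i$ of phase $i$, we have for $|n|=1$
$$\mu_i\,p(n)=Tn\cdot T'n-\kappa\,(Tn\cdot n)(T'n\cdot n),\qquad\kappa=\frac{\lambda_i+\mu_i}{\lambda_i+2\mu_i}\in(0,1).$$
By homogeneity, the polynomial $|n|^2$ divides $(Tn\cdot n)(T'n\cdot n)$. It is irreducible over $\mathbb R$, so it divides one factor, say the first. Then $T=tI$ with $t\ne0$, and $t(1-\kappa)\,T'n\cdot n$ is constant on the sphere. Thus $T'$ is also a multiple of $I$, and $F$ is a multiple of $E$. The factor is positive because $P_iE:F\ge0$, and Lemma 6.1 applies. □

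**Lemma 8.3.** *Under Assumption 8.1, let $i\in\{0,1\}$. There are $c>0$ and a finite set of patterns of the form $B\cup B(\xi,t)$ such that, whenever $P_iE:F\ge0$, one of these patterns satisfies*
$$P_i^\omega E:F\ge P_iE:F+c|E||F| .$$

*Proof.* We drop the index $i$ and assume that $|E|=|F|=1$. By Lemma 8.2 and compactness, there are $c_0>0$ and a finite set $\Xi$ outside $\bar B$ such that $\max_{\xi\in\Xi}\Lambda(\xi;E,F)\ge c_0$ for all the pairs under consideration.

Let $\xi\in\Xi$, $B'=B(\xi,t)$ and $\omega=B\cup B'$, with $t$ small. We test the equation of $\varphi^\omega_E$ with $\varphi_F$, and that of $\varphi_F$ with $\varphi_E^\omega$. Subtracting and using the symmetry of $P$, we find
$$|\omega|\,P^\omega E:F-|B|\,PE:F=\int_{B'}M\big(E+e(\varphi^\omega_E)\big):\big(F+e(\varphi_F)\big). \tag{8.1}$$

Put $E'=E+e(\varphi_E)(\xi)$, $F'=F+e(\varphi_F)(\xi)$ and $\phi=t\varphi_{E'}((\cdot-\xi)/t)$. The remainder $W=\varphi_E^\omega-\varphi_E-\phi$ satisfies
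$$\int_{\mathbb R^d}(A+s\chi_\omega M)e(W):e(\eta)=-s\int_{B'}M\big(E+e(\varphi_E)-E'\big):e(\eta)-s\int_BMe(\phi):e(\eta).$$
The fields $\varphi_E$ and $\varphi_F$ are smooth near $\xi$, so $E+e(\varphi_E)-E'=O(t)$ in $B'$. By (3.2), $e(\phi)=O(t^d)$ in $B$. As $d\ge2$, we infer that $\|e(W)\|_{L^2(\mathbb R^d)}=O(t^{1+d/2})$.

The right hand side of (8.1) is therefore $t^d|B|\,PE':F'+O(t^{d+1})$. Since $|\omega|=(1+t^d)|B|$, we arrive at
$$P^\omega E:F=PE:F+t^d\Lambda(\xi;E,F)+O(t^{d+1}),$$
uniformly in $E$, $F$ and $\xi\in\Xi$. It suffices to fix $t$ small enough. □

Let $i_*$ be the phase for which $s_{i_*}\nu=|\nu|$. We modify the nucleation in step 2 as follows.

**Step 2′.** Take a cell approximation of $u_n$ of accuracy $\varepsilon_n$. In each cell with $h_K>0$, take an inclusion $I_K=x_K+r_K\omega_K$ of measure $\tau|K|/N_K$, where

- $\omega_K=B$ if $u_K\ne i_*$;
- $\omega_K$ is given by Lemma 8.3, applied to $i_*$ and the pair $(E_K,s_KF_K)$, if $u_K=i_*$.

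Define $v_n$ by (4.6), and let $\psi_{n+1/2}$ be any level set function representing it.

The second choice makes sense for $\delta\le|\nu|/2$, because in such a cell
$$P_{i_*}E_K:(s_KF_K)>|\nu|-\delta\ge|\nu|/2. \tag{8.2}$$

**Theorem 8.4.** *Let $J$ be as in Section 2, let Assumption 8.1 hold, and let $\sigma>0$. There exists $\tau_0>0$ such that, for $\tau\in(0,\tau_0]$ and $\delta\in[0,\tau]$, every sequence generated with step 2′ has finite length in $L^1(D)$. Its limit $u^\star\in\mathcal E$ is stationary with margin $\delta$, and*
$$j(u^\star)\le j(u_0)+C(\tau+\bar\varepsilon).$$
*In particular, the conclusions of Corollary 7.2 hold for $j$.*

*Proof.* For $\tau$ small we have $\delta\le\min(1,|\nu|/2)$, and the inclusions lie in the balls $B(x_K,R_K/4)$. Put $V_n=\sum_K|I_K|$. Then $q^2=\tau V_n$, so the remainder in (5.2) is at most $C_2\tau V_n+C\varepsilon_n$.

In a cell with $h_K>0$ and $u_K=i_*$, (8.2) gives $|E_K||F_K|\ge c$. By Lemma 8.3, there is a constant $b_0>0$ such that
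$$s_K(\nu-P^{\omega_K}_{u_K}E_K:F_K)\le\delta-2b_0 .$$
In the other cells with $h_K>0$, the left hand side is at most $\delta$.

Let $b=2(C_2+1)\tau$, and reduce $\tau_0$ so that $b\le\min(b_0,\sigma/2)$. We share the gain between the two kinds of cells by considering
$$j_b(u)=j(u)+b\,s_{i_*}\int_Du\,dx .$$
The new term adds $b$ to the cost per unit volume when $u_K=i_*$, and subtracts $b$ otherwise. In both cases the resulting cost is at most $\delta-b$. By (5.2) and (5.7),
$$j_b(v_n)\le j_b(u_n)+(\delta-b+C_2\tau)V_n+C\varepsilon_n\le j_b(u_n)-\frac b2V_n+C\varepsilon_n .$$
By (4.7), $j_b(u_{n+1})\le j_b(v_n)-(\sigma-b)\Delta_n$. Hence
$$j_b(u_{n+1})+\frac b2(V_n+\Delta_n)\le j_b(u_n)+C\varepsilon_n .$$
Summation gives the finite length and the bound on $j(u^\star)$.

By the Cauchy–Schwarz inequality and (4.2),
$$\sum_K|K|h_K^2\le C\sum_{h_K>0}|K|\le C\Big(\sum_{h_K>0}\frac{|K|}{N_K}\Big)^{1/2}=C\Big(\frac{V_n}{\tau}\Big)^{1/2}\longrightarrow0 .$$
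Thus $\|h_{u_n}\|\to0$, and $h_{u^\star}=0$ by (2.3) and (4.1). For the last assertion, take $j(u_0)$ close to the infimum, with $\delta=\tau$ and $\bar\varepsilon$ small. □

## 9. Counterexamples

We consider isotropic conduction with one load case, $A_i=\alpha_iI$ and $0<\alpha_0<\alpha_1$. Lemma A.1 gives $P_i=\alpha_i^2k_iI$, where
$$k_0=\frac{d(\alpha_1-\alpha_0)}{\alpha_0((d-1)\alpha_0+\alpha_1)}\;>\;k_1=\frac{d(\alpha_1-\alpha_0)}{\alpha_1((d-1)\alpha_1+\alpha_0)}\;>\;0 .$$

**Proposition 9.1.** *Let $D=B$, $\Gamma_D=\partial D$, $J(y)=\ell(y)=\int_Dy\,dx$ and $0<\nu<k_1/d^2$.*

1. *Consider the iteration of [5] without reinitialization, in which $\psi_{n+1}$ is a linear combination of $\psi_n$ and $g_{u_n}$. If $\psi_0$ is radial, for instance constant, then whatever the steps, all iterates violate the optimality condition on one and the same annulus.*
2. *Problem (2.2) has no minimizer.*

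*Proof.* (1) If $u$ is radial, then $A_u\nabla y_u=-x/d$, so that $g_u=\nu-k_u|x|^2/d^2$. In particular all iterates are radial. On the annulus
$$\nu d^2/k_0<|x|^2<\nu d^2/k_1,$$
we have $g_u<0$ where $u=0$, and $g_u>0$ where $u=1$.

(2) This kind of nonexistence is classical, and we include the argument for completeness. By a theorem of Murat and Tartar [17] (see also [1]), the infimum of $j$ is unchanged if $u$ is allowed to take values in $[0,1]$. Moreover,
$$j(u)=\max_{y\in\mathcal V}\big(2\ell(y)-a_u(y,y)\big)+\nu\int_Du\,dx .$$
If $u$ and $u'$ are minimizers, the state of $(u+u')/2$ must attain this maximum for both. Hence all minimizers have the same state $y$, which is radial by rotational invariance.

Suppose that $u\in\mathcal E$ is a minimizer. The field $A_u\nabla y+x/d$ is parallel to $x$ and divergence free, so it has the form $f(x/|x|)\,x/|x|^d$. It is square integrable near the origin, which forces $f=0$. Thus $u$ is radial. By (1) it is not stationary, which contradicts Proposition 3.1. □

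Theorem 7.1 applies to this example. Its limits are stationary designs which are neither radial nor optimal.

**Proposition 9.2.** *Let $\nu>0$, and assume that the right hand sides of the state and adjoint equations are locally bounded functions in $D$. Let $\Gamma\subset D$ be a nonempty compact $\mathcal C^{1,\gamma}$ hypersurface without boundary, $\gamma>0$. If, near $\Gamma$, the design $u$ equals $0$ on one side and $1$ on the other, then $u$ is not stationary.*

*Proof.* The gradients of $y_u$ and $z_u$ are continuous up to $\Gamma$ from each side [13]. At a maximum point of $y_u$ on $\Gamma$, the tangential gradient of $y_u$ vanishes. Let $f$ and $f'$ be the normal fluxes of $y_u$ and $z_u$ at this point, which are the same on both sides. The limit of $g_u$ from phase $i$ is $\nu-k_iff'$. Stationarity would give $k_0ff'\le\nu\le k_1ff'$. This is impossible, because $\nu>0$ and $k_0>k_1>0$. □

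In this setting, therefore, none of the smooth nondegenerate level set functions considered as limits in [4, Theorem 7.1] represents a stationary design.

## Appendix A. The exterior problem

The facts collected here are classical (see, e.g., [2]). Problem (3.1) is solved by the Lax–Milgram theorem in the completion of $\mathcal C_c^\infty$ for the norm $\|e(\cdot)\|_{L^2(\mathbb R^d)}$, modulo constants if $d=2$. The solution satisfies
$$\operatorname{div}\big(A_ie(\varphi)\big)=-s_i\operatorname{div}\big(\chi_\omega M(E+e(\varphi))\big).$$
It is thus the convolution of a compactly supported field with the gradient of the fundamental solution, which is homogeneous of degree $1-d$. This gives (3.2) for large $|\xi|$. The local bound is the Lipschitz estimate for transmission problems with smooth interfaces [13].

For $n\ne0$, let $\mathbb S_n\subset\mathbb S$ be the space of the strains of the fields $x\mapsto(n\cdot x)a$, with $a$ constant. For $T\in\mathbb S$, let $\Pi_i(n)T$ be the element $G\in\mathbb S_n$ such that $A_iG-T\perp\mathbb S_n$. The symbol $\Pi_i$ is smooth, even, homogeneous of degree zero and symmetric, and $0\le\Pi_i\le A_i^{-1}$. We denote its mean over the unit sphere by $\bar\Pi_i$. The finite energy solution of $\operatorname{div}(A_ie(\varphi)+f)=0$ is given by $\widehat{e(\varphi)}=-\Pi_i\hat f$.

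We use two results on a Fourier multiplier whose symbol $p$ is real, smooth, even and homogeneous of degree zero.

- It is the sum of $\bar p$ times the identity and of a principal value convolution with a real kernel $k$. This kernel is smooth away from the origin, homogeneous of degree $-d$, and has zero mean on spheres. It vanishes only if $p$ is constant [21, Chapter III].
- The principal value convolution $k*\chi_B$ vanishes in $B$. This is the general form of Eshelby's uniformity property [11, 15].

**Lemma A.1.** *The operator $P_i$ equals $(M^{-1}+s_i\bar\Pi_i)^{-1}$, and it is symmetric and positive definite. The strain $e(\varphi_{i,E})$ is constant in $B$ and has zero mean on $\Sigma$.*

*Proof.* We have $\bar\Pi_0\ge0$ and $\bar\Pi_1\le A_1^{-1}<M^{-1}$. Hence $M^{-1}+s_i\bar\Pi_i$ is positive definite. Let $T=(M^{-1}+s_i\bar\Pi_i)^{-1}E$, and define $\varphi$ by
$$\widehat{e(\varphi)}=-s_i\hat\chi_B\,\Pi_iT. \tag{A.1}$$
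In $B$ we have $e(\varphi)=-s_i\bar\Pi_iT$, so that $M(E+e(\varphi))=T$. Thus $\varphi$ solves (3.1), and $P_iE=T$.

The functions $\hat\chi_B$ and $\hat\chi_\Sigma$ are radial. Plancherel's identity in polar coordinates therefore gives
$$\int_\Sigma e(\varphi)\,d\xi=-s_i\bar\Pi_iT\int_{\mathbb R^d}\chi_B\chi_\Sigma\,d\xi=0,$$
which is the lemma of Tanaka and Mori [22]. □

**Lemma A.2.** *Let $E,F\in\mathbb S$, and let $k$ be the kernel associated with $p(n)=P_iE:\Pi_i(n)P_iF$. As $|\xi|\to\infty$,*
$$P_iE:e(\varphi_{i,F})(\xi)=P_iF:e(\varphi_{i,E})(\xi)=-s_i|B|\,k(\xi)+O(|\xi|^{-d-1}).$$
*If $p$ is not constant, then $k$ takes both signs.*

*Proof.* By (A.1) and the symmetry of $\Pi_i$, both products equal $-s_i\,k*\chi_B$ outside $\bar B$. The expansion follows from $|\nabla k(\xi)|=O(|\xi|^{-d-1})$. A nonzero kernel with zero mean on spheres changes sign. □
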